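\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hypA}{A\hspace{-3pt}}
\newtheorem{hypH}{H\hspace{-3pt}}
\theoremstyle{definition}\newtheorem{rem}{Remark}
\newcommand{\X}{\mathsf{X}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{On a square-root law for two-filter approximations of smoothing distributions in general state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
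\maketitle

\begin{abstract}
Two-filter smoothers combine a forward particle filter with a backward information filter. We show that the second filter can reduce the number of particles to its square root, provided that each trajectory chooses the time at which the filters meet. For a sparse hidden Markov model with $n$ states and data drawn from the model, the likelihood and the joint smoothing distribution are approximated in $\sqrt{nD}$ operations, up to factors polynomial in the horizon and the accuracy. Here $D$ is the largest factor by which the predictive probability of the true state increases over time. This order is optimal in the black-box model, where forward algorithms need order $n$ even if $D=1$. In stationary models started from a known state, concentration of measure forces $D=n^{o(1)}$. This gives a cost $2^{d/2+o(d)}$ for partially observed reversible dynamics of $d$ binary spins at any temperature, over a logarithmic number of sweeps. It also gives $(C/\sigma)^{d/2}$ particles for volume-preserving nonlinear dynamics in dimension $d$ with noise level $\sigma$. No mixing assumption is used.
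\end{abstract}

\section{Introduction}

In a state space model, a Markov chain $\{X_t\}$ is seen through noisy observations $\{Y_t\}$. Inference rests on the likelihood of $Y_{1:T}$ and on the smoothing distribution, which is the law of $X_{1:T}$ given $Y_{1:T}$. When there are $n$ states, the forward-backward recursions compute both, but they visit every state. This is out of reach for a system with many components.

Sequential Monte Carlo (SMC) methods replace the state space by $N$ particles. Most particle smoothers reweight or recombine the output of a forward filter, and they are now well understood \cite{DGMO,OW,DC}. They share the curse of dimensionality of that filter \cite{BBL}: a state which matters only in view of later observations has to be found blindly. Localization avoids this for local marginals of weakly interacting systems \cite{RvH,FS}, but it requires decay of correlations.

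The two-filter algorithms of \cite{Kit,BDM,FWT} add a particle system which runs backward in time and so does see the later observations. Nguyen, Le Corff and Moulines \cite{NLM} proved exponential inequalities and central limit theorems for them, with time-uniform versions under strong mixing. Persing and Jasra \cite{PJ} studied the associated unbiased likelihood estimator. They found it sensitive to the time at which the filters meet, and noted that their bounds say little about how to choose this time. These results have the same form as those for forward smoothers. They leave open how much the second filter can save.

We show that it saves a square root. Suppose that there are $n$ states and that the predictive probability of the true state is $p$. Roughly speaking, the forward filter then needs at most $1/p$ particles, and the backward filter at most $np$. One of these numbers is at most $\sqrt n$. We therefore let the forward filter follow a trajectory while its estimated predictive density is high, and then hand it over to the backward filter. This can fail only if $p$ later rises again. A rise by a factor $D$ leads to the cost $\sqrt{nD}$ (Theorem~\ref{th:main} and Corollary~\ref{cor:finite}), and no algorithm does better in the black-box model (Theorem~\ref{th:lower}). In a stationary model started from a known state, $p$ can rise only through fluctuations (Proposition~\ref{prop:second}). These are negligible for large classes of high-dimensional models (Theorems~\ref{th:spin} and~\ref{th:torus}). To our knowledge, no earlier method is guaranteed to halve the exponent on these classes.

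The closest earlier result is due to Banerjee and Lofgren \cite{BL}. For a sparse chain without observations, they estimate a transition probability $p$ to a typical target in about $p^{-1/2}$ operations, by propagating large masses from one end and collecting the small residuals with random walks from the other. We borrow this splitting. Their bound does not give ours: treating observations as a killing replaces $p$ by the likelihood, which is exponentially small in $T$. Searching from both ends is also classical in sequential decoding \cite{KL}, and path-dependent connections are used in rendering \cite{VG}. Our forward filter evaluates its own predictive density, as in \cite{KFD}. Our bounds involve tails of density ratios, as in \cite{CD} and, for a single filter, \cite{Gol}.

The algorithm is described in Section~\ref{sec:algo}. Section~\ref{sec:bounds} contains the general upper and lower bounds, and Section~\ref{sec:stat} treats stationary models. The proofs are gathered in Section~\ref{sec:proofs}.

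\subsection*{Notations and conventions}
The state space $\X$ carries a countably generated $\sigma$-field and a $\sigma$-finite measure $\rmd x$, which is the counting measure if $\X$ is finite. Let $T\ge2$. The state $X_1$ has density $\chi$, and $X_{t+1}$ has density $q_t(X_t,\cdot)$ given the past. Given the states, the observations are independent and $Y_t$ has density $g_t(X_t,\cdot)$, on a space which may depend on $t$. We abbreviate $g_t(x,Y_t)$ to $g_t(x)$. The expectation $\E^Y$ is over the algorithm with the data fixed, while $\PP$ and $\E$ also average over the model. A function on $\X$ with index $t$ is applied to the coordinate $x_t$ of a trajectory.

\section{The two-filter algorithm}
\label{sec:algo}

Put $\ell_t(x,x'):=g_t(x)q_t(x,x')$, $\alpha_1:=\chi$, $\beta_T:=g_T$ and
\[
\alpha_{t+1}(x'):=\int\alpha_t(x)\ell_t(x,x')\,\rmd x\;,\qquad \beta_t(x):=\int\ell_t(x,x')\beta_{t+1}(x')\,\rmd x'\;.
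\]
The likelihood is $Z:=\int\alpha_t\beta_t$, for any $t$. With $Z_t:=\int\alpha_t$, the predictive density of $X_t$ given $Y_{1:t-1}$ is $\eta_t:=\alpha_t/Z_t$. The joint smoothing distribution is
\[
\phi[h]:=\frac1Z\int\chi(x_1)\prod_{t<T}\ell_t(x_t,x_{t+1})\,g_T(x_T)\,h(x_{1:T})\,\rmd x_{1:T}\;.
\]
The algorithm uses a threshold $\theta>0$ and positive probability densities $\gamma_1,\dots,\gamma_T$, the artificial priors of \cite{BDM}.

\subsection{Forward filter}
Start from $A_1^N(\rmd x):=\chi(x)\rmd x$. Suppose that the measure $A_t^N$ on $\X^t$ has been built for some $t<T$. Let $m_t$ be its mass and $\alpha_t^N$ the density of its last marginal, and set
\[
B_t:=\{x\in\X:\alpha_t^N(x)>\theta\,m_t\,\gamma_t(x)\}\;.
\]
Draw $N$ independent trajectories $\bxi_t^i$ from $A_t^N/m_t$, call their last points $\xi_t^i$, and define
\[
\omega_t^i:=\frac{m_t}N\,g_t(\xi_t^i)\ind_{B_t}(\xi_t^i)\;,\qquad
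A_{t+1}^N(\rmd x_{1:t+1}):=\sum_{i=1}^N\omega_t^i\,\delta_{\bxi_t^i}(\rmd x_{1:t})\,q_t(\xi_t^i,x_{t+1})\rmd x_{t+1}\;.
\]
This is the bootstrap filter, except that particles in regions of low estimated density are removed. We set $B_T:=\emptyset$. In both filters, once a total mass vanishes, all subsequent weights are zero.

\subsection{Backward filter}
Independently, run the auxiliary backward information filter of \cite{BDM,NLM}, which we write with unnormalized weights. Draw $\check\xi_T^1,\dots,\check\xi_T^N$ independently from a density $r_T$. Set $\check\bxi_T^j:=\check\xi_T^j$ and $\check\omega_T^j:=g_T(\check\xi_T^j)/(Nr_T(\check\xi_T^j))$. For $t<T$, let $\vartheta_t\ge0$ be an adjustment function and $r_t$ a transition density, and put $\check m_t:=\sum_j\check\omega_{t+1}^j\vartheta_t(\check\xi_{t+1}^j)$. Independently for each $j$, pick an index $I$ with probability $\check\omega_{t+1}^I\vartheta_t(\check\xi_{t+1}^I)/\check m_t$, draw $\check\xi_t^j$ from $r_t(\check\xi_{t+1}^I,\cdot)$, and set
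\[
\check\bxi_t^j:=(\check\xi_t^j,\check\bxi_{t+1}^I)\;,\qquad
\check\omega_t^j:=\frac{\check m_t}N\,\frac{\ell_t(\check\xi_t^j,\check\xi_{t+1}^I)}{\vartheta_t(\check\xi_{t+1}^I)\,r_t(\check\xi_{t+1}^I,\check\xi_t^j)}\;.
\]
Write $\Psi_t^N:=\sum_j\check\omega_t^j\delta_{\check\bxi_t^j}$. The filter is \emph{fully adapted} if $\vartheta_t(x')r_t(x',x)=\gamma_t(x)\ell_t(x,x')$ and $r_T\propto\gamma_Tg_T$.

\subsection{Two-filter approximation of the smoothing distribution}
The mass removed at time $t$ is joined to the backward particles of time $t$. For $h$ defined on $\X^T$, let $S_1h:=\ind_{B_1^c}(x_1)\chi(x_1)h$ and, for $t\ge2$,
\[
S_th(x_{t:T}):=\ind_{B_t^c}(x_t)\sum_{i=1}^N\omega_{t-1}^i\,q_{t-1}(\xi_{t-1}^i,x_t)\,h(\bxi_{t-1}^i,x_{t:T})\;.
\]
The estimator of $Z\phi[h]$ and its error are
\[
\Gamma^N[h]:=\sum_{t=1}^T\Psi_t^N[S_th]\;,\qquad \err:=\sup_{|h|\le1}\E^Y\left|\frac{\Gamma^N[h]}Z-\phi[h]\right|\;.
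\]
Thus $\err$ bounds the mean relative error of the likelihood estimate $\Gamma^N[1]$. Let $\phi^N:=\Gamma^N/\Gamma^N[1]$, or any probability measure if $\Gamma^N[1]=0$. For $|h|\le1$ we have $|\phi^N[h]-\Gamma^N[h]/Z|\le|1-\Gamma^N[1]/Z|$, so that $\E^Y|\phi^N[h]-\phi[h]|\le2\err$. In particular, the law of a trajectory drawn from $\phi^N$ is within $\err$ of $\phi$ in total variation.

\subsection{$\mathcal O(N)$ implementation}
\label{sec:linear}
In general, a time step uses $\mathcal O(N)$ simulations and $\mathcal O(N^2)$ evaluations of $q_t$. Call a finite model \emph{$\Delta$-sparse} if each state has at most $\Delta$ successors and $\Delta$ predecessors at each time. For such models we suppose that these states can be listed with their transition probabilities, that $\chi$ and the $g_t$ can be evaluated, and that $\chi$ and the normalized version of $g_T$ can be sampled and evaluated. The last requirement is trivial when $X_T$ is unobserved or exactly observed. Dictionary accesses and random draws count as single operations.

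For $t\ge2$, $\alpha_t^N$ is then a dictionary with at most $N\Delta$ entries. The terms of $\Psi_t^N[S_t1]$ containing $\check\xi_t^j$ have total weight $\check\omega_t^j(\alpha_t^N\ind_{B_t^c})(\check\xi_t^j)$. The total weight of those containing $\xi_{t-1}^i$ is read in the same way from a dictionary of the backward weights. Passing these totals along the ancestral lines gives all $T$ marginals of $\phi^N$. The whole algorithm, with full adaptation, costs $\mathcal O(TN\Delta)$.

\section{Upper and lower bounds on the cost of smoothing}
\label{sec:bounds}

Let $f_t:=\eta_t/\gamma_t$. The error is governed by two functions of the trajectory, defined $\phi$-almost everywhere:
\[
\sK:=\max_{t<T}\frac{\alpha_t(x_t)\ell_t(x_t,x_{t+1})}{\gamma_t(x_t)\,\alpha_{t+1}(x_{t+1})}\;,\qquad
\sD:=\max_{1\le u\le v\le T}\frac{f_v(x_v)}{f_u(x_u)}\;.
\]
The first compares the backward smoothing kernel with $\gamma_t$ and acts as a number of states. If $\X$ has $n$ points and the $\gamma_t$ are uniform, then $\sK\le n$. The second is the largest rise of the predictive density along the trajectory. Neither involves $Y_T$. Under $\PP$, both are evaluated at $X_{1:T}$. We use the following conditions.

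\begin{hypA}\label{A:b}
The functions $\chi$, $q_t$ and $x\mapsto g_t(x)$ are bounded, and $Z>0$.
\end{hypA}
\begin{hypA}\label{A:w}
For $t<T$, $\gamma_t(x)\ell_t(x,x')\le\vartheta_t(x')r_t(x',x)$. Moreover $\gamma_Tg_T\le\vartheta_Tr_T$ for a constant $\vartheta_T$.
\end{hypA}
\begin{hypA}\label{A:G}
The data are drawn from the model. Each $\vartheta_t$ depends on them only through $Y_t$, with $\iint\vartheta_t(x,y)\,\rmd x\,\rmd y\le G$ for $t<T$ and $\int\vartheta_T(y)\,\rmd y\le G$.
\end{hypA}

The bounds in A\ref{A:b} only make the integrals finite and never enter the estimates. The fully adapted filter satisfies A\ref{A:w}, and the integrals in A\ref{A:G} then equal $1$. Put $\check Z_t:=\int\vartheta_t\beta_{t+1}$ for $t<T$, $\check Z_T:=\vartheta_T$, and $\Lambda:=T^{-1}\sum_tZ_t\check Z_t/Z$.

\begin{thm}[error bound]\label{th:main}
Under A\ref{A:b} and A\ref{A:w}, $\E^Y\Gamma^N[h]=Z\phi[h]$ for every bounded $h$. For all $N\ge1$ and $\theta,\kappa,D>0$,
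\begin{equation}\label{eq:main}
\err\le2\phi(\sK>\kappa)+2\phi(\sD>D)+6T\left(\frac{\kappa/\theta+\theta D\Lambda}N\right)^{1/3}\;.
\end{equation}
Suppose also that A\ref{A:G} holds and that $\PP(\sK>\kappa)+\PP(\sD>D)\le\varepsilon$. Then $\E[\err]\le3\varepsilon$ as soon as
\begin{equation}\label{eq:N}
N\ge2(6T/\varepsilon)^3\sqrt{\kappa DG}\qquad\text{and}\qquad\theta=2(6T/\varepsilon)^3\kappa/N\;.
\end{equation}
\end{thm}
\begin{proof}See Section~\ref{pf:main}.\end{proof}

Inequality \eqref{eq:main} holds for every observation record. The threshold in \eqref{eq:N} does not require knowledge of $D$. Taking uniform priors and full adaptation gives $\kappa=n$ and $G=1$, hence the following.

\begin{cor}\label{cor:finite}
Consider a $\Delta$-sparse model with $n$ states and data drawn from it. Suppose that, with probability at least $1-\varepsilon$, $\eta_v(X_v)\le D\,\eta_u(X_u)$ for all $u\le v$. Then the two-filter algorithm achieves $\E[\err]\le3\varepsilon$ in $\mathcal O(T^4\Delta\,\varepsilon^{-3}\sqrt{nD})$ operations.
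\end{cor}

The dependence on both $n$ and $D$ is optimal. In the next statement, a query returns the successors or the predecessors of a state at a given time, with their transition probabilities. Everything else about the model is known, and computation is free.

\begin{thm}[lower bound]\label{th:lower}
Let $n=2^d$ and $D=2^j$ with $0\le j<d$. Say that a randomized algorithm solves a family of models if, for each of them, it samples $X_1$ given $Y_{1:T}$ with expected total variation error at most $1/4$. Let $\sD$ be defined with uniform priors.
\begin{enumerate}[(i)]
\item There is a family of $1$-sparse models with $n$ states, $T=j+2$ and $\E[\sD]\le D$ which cannot be solved with fewer than $\sqrt{nD}/12-1$ queries.
\item There is such a family with $T=2$ and $\sD=1$ which, if only successors may be queried, cannot be solved with fewer than $n/3-1$ queries.
\end{enumerate}
\end{thm}
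\begin{proof}See Section~\ref{pf:lower}.\end{proof}

By Markov's inequality and Corollary~\ref{cor:finite}, the bound in (i) is attained up to a factor $\mathcal O(\log^4n)$.

\section{The square-root law for stationary models}
\label{sec:stat}

It remains to see when $\sD$ is small.

\begin{hypH}\label{H:s}
For all $t$, $q_t=q$ and $\gamma_t=\gamma$. For $t<T$, $g_t(\cdot,\cdot)=g(\cdot,\cdot)$. The chain starts from an observed state $X_0$ drawn from an invariant distribution $\nu$ of $q$, so that $\chi=q(X_0,\cdot)$.
\end{hypH}

Theorem~\ref{th:main} is applied conditionally on $X_0$, and the algorithm does not need to know $\nu$. The last observation is unrestricted. Thus H\ref{H:s} covers filtering from a known state as well as smoothing between two snapshots of the system. For $s<t$, let
\[
\iota_{s,t}:=\log\frac{p(X_t\mid X_s,Y_{s+1:t-1})}{\gamma(X_t)}\;,
\]
where $p$ denotes a conditional density. In particular $\iota_{0,t}=\log f_t(X_t)$.

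\begin{prop}\label{prop:second}
Under H\ref{H:s}, $\iota_{v-u,v}$ and $\iota_{0,u}$ have the same law, and for all $w\ge0$ and $\delta\in(0,1)$,
\[
\PP(\sD>\mathrm e^w/\delta)\le\sum_{1\le u<v\le T}\left\{\delta+\PP(\iota_{v-u,v}-\iota_{0,u}>w)\right\}\;.
\]
In particular, if each $\iota_{0,u}$ lies in a deterministic interval of length $w$ with probability at least $1-\delta$, then $\PP(\sD>\mathrm e^w/\delta)\le2T^2\delta$.
\end{prop}
\begin{proof}See Section~\ref{pf:second}.\end{proof}

This is a pathwise form of the monotonicity of conditional entropies used by Birch \cite{Bir}. It reduces the square-root law to concentration of measure. That property can be checked on the law of the signal and the observations, with no knowledge of the posterior.

We begin with spin systems. Let $\X=\mathsf S^d$, and let $Y_t$ take values in $\mathsf Y$ for $t<T$, where $\mathsf S$ and $\mathsf Y$ are finite. Here $\dist$ is the Hamming distance and $Y_0$ is a constant.

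\begin{hypH}\label{H:spin}
There are $k,b\ge1$ such that:
\begin{enumerate}[(i)]
\item $q(x,x')=0$ whenever $\dist(x,x')>k$;
\item for $0\le t\le u\le T$ and $x,x'\in\X$, the laws of $(Y_{t:u-1},X_u)$ given $X_t=x$ and given $X_t=x'$ can be coupled with expected distance at most $b\dist(x,x')$;
\item either $q$ is reversible with respect to $\nu$, or $\nu$ is a product measure.
\end{enumerate}
\end{hypH}

\begin{thm}[square-root law for spin systems]\label{th:spin}
Assume H\ref{H:s} and H\ref{H:spin}, with $\gamma$ uniform. Let $\zeta:=\log\{(T+d)\max(|\mathsf S|,|\mathsf Y|)\}$ and $\delta\in(0,1/2)$. With probability at least $1-9T^2\delta$,
\begin{equation}\label{eq:spin}
\log\sD\le13\,\zeta bk\sqrt{(T+d)\log(1/\delta)}+3\log(1/\delta)\;.
\end{equation}
Let now $d\to\infty$, with $|\mathsf S|\ge2$ and $k$ fixed, $|\mathsf Y|$ polynomial in $d$, and $b^2(T+d)=o(d^2/\log^3d)$. Then the two-filter algorithm achieves $\E[\err]\le1/d$ in $|\mathsf S|^{d/2+o(d)}$ operations.
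\end{thm}
\begin{proof}See Section~\ref{pf:spin}.\end{proof}

\begin{rem}
Condition (ii) limits the speed at which a perturbation spreads, and it allows the perturbation to grow. Suppose that each step picks a set of at most $k$ sites independently of the state, each site being picked with probability at most $c/d$, and updates them by a rule depending only on their values. Suppose that each observation is a noisy function of such a set. Drive two copies with the same randomness. Their expected distance $\bar d_t$ satisfies $\bar d_{t+1}\le(1+ck/d)\bar d_t$, and their observations at time $t$ differ with probability at most $c\bar d_t/d$. Hence $b=2\mathrm e^{ckT/d}$ is admissible, and Theorem~\ref{th:spin} applies for $T\le d\log d/(3ck)$. This includes the Glauber dynamics of every spin glass on every graph of bounded degree, at every temperature.
\end{rem}

\begin{rem}
The usual algorithms can cost $n^{1-o(1)}$ under the same assumptions. Let each step redraw a random bit of $x\in\{0,1\}^d$, let $T=\lceil d\log d\rceil+2$, and observe only $X_0$ and $X_T$. Then $b=k=1$. For $t\ge d\log d$, the $t$-step transition probabilities are at most
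\[
2^{-d}\sum_{i=0}^d\binom di(1-i/d)^t\le2^{-d}(1+\mathrm e^{-t/d})^d\le\mathrm e/n\;.
\]
A forward particle at time $T-1$ is therefore compatible with $X_T$ with probability $\mathcal O(d/n)$. With bootstrap proposals and uniform priors, a pair of particles examined by the algorithms of \cite{BDM,FWT} has positive weight with probability $\mathcal O(d^2/n)$.
\end{rem}

We turn to a continuous state space, the torus $\X=\mathbb R^d/\mathbb Z^d$ with its Euclidean distance.

\begin{hypH}\label{H:t}
The state $X_0$ is uniform and observed, and
\[
X_t=F(X_{t-1})+\sigma U_t\pmod 1\quad(t\le T)\;,\qquad Y_t=H(X_t)+V_t\quad(t<T)\;.
\]
Here $0<\sigma\le1$, the $U_t$ and $V_t$ are independent standard Gaussian vectors, $F$ is a volume-preserving diffeomorphism, and $H:\X\to[0,1]^d$. Both maps are $C^1$ and $R$-Lipschitz. The function $g_T$ is bounded.
\end{hypH}

Take $\gamma=1$ and $r_T\propto g_T$. For $t<T$, use the backward bootstrap filter: $\vartheta_t=\sup_xg_t(x)$, and $r_t(x',\cdot)=q(\cdot,x')$ is the law of $F^{-1}(x'-\sigma U_1)$. Each time step calls $F$, $F^{-1}$ and $H$ only $\mathcal O(N)$ times.

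\begin{thm}[square-root law for nonlinear dynamics]\label{th:torus}
There is a constant $C$, depending only on $R$, with the following property. Fix $T$ and $\sigma$, and let $N\ge(C/\sigma)^{d/2}$. For a suitable $\theta$, $\E[\err]\to0$ as $d\to\infty$, uniformly over the models satisfying H\ref{H:t}.
\end{thm}
\begin{proof}See Section~\ref{pf:torus}.\end{proof}

A grid which resolves the noise has $\sigma^{-d}$ points, so for small noise the dimension is halved.

\begin{rem}
Our bounds are polynomial in $T$, not uniform in time. Theorem~\ref{th:torus} counts particles and model evaluations, while pairing the particles remains quadratic there. Theorem~\ref{th:lower} shows optimality over the class of Corollary~\ref{cor:finite}. It does not exclude faster methods which exploit the structure in H\ref{H:spin} or H\ref{H:t}.
\end{rem}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}
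\label{pf:main}
Until the last paragraph, the data are fixed and $\E$ stands for $\E^Y$. Define
\[
L_t\varphi(x_{1:t}):=\int\ell_t(x_t,x)\varphi(x_{1:t},x)\,\rmd x\;,\qquad
\check L_t\varphi(x_{t+1:T}):=\int\varphi(x,x_{t+1:T})\ell_t(x,x_{t+1})\,\rmd x\;.
\]
For $h$ on $\X^T$, let $\beta_T^h:=g_Th$ and $\beta_t^h:=L_t\beta_{t+1}^h$. If $|h|\le1$, then $|\beta_t^h|\le\beta_t$. Let $\F_t$ be generated by the forward draws up to time $t$, so that $A_t^N$ and $B_t$ are $\F_{t-1}$-measurable. Let $\G_t$ be generated by the whole forward pass and the backward draws at times $t,\dots,T$. By construction, for $t<T$,
\begin{equation}\label{eq:cond}
\E\big[A_{t+1}^N[\varphi]\,\big|\,\F_{t-1}\big]=A_t^N[\ind_{B_t}L_t\varphi]\;,\qquad
\E\big[\Psi_t^N[\varphi]\,\big|\,\G_{t+1}\big]=\Psi_{t+1}^N[\check L_t\varphi]\;,
\end{equation}
and $\E[\Psi_T^N[\varphi]\,|\,\G_{T+1}]=\int\varphi g_T$. In each identity, $\varphi$ may depend on the conditioning $\sigma$-field. Hence $\E A_t^N$ has density at most $\chi\ell_1\cdots\ell_{t-1}$, and $\E\Psi_t^N$ has density $\ell_t\cdots\ell_{T-1}g_T$. With $\check m_T:=\vartheta_T$, it follows that $\E m_t\le Z_t$, that $\E\check m_t=\check Z_t$, and that
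\begin{equation}\label{eq:join}
\E\big[\Psi_t^N[S_t\varphi]\,\big|\,\G_{T+1}\big]=A_t^N[\ind_{B_t^c}\beta_t^\varphi]\;.
\end{equation}
For $t<T$, \eqref{eq:cond} gives $\E A_t^N[\ind_{B_t^c}\beta_t^h]=\E A_t^N[\beta_t^h]-\E A_{t+1}^N[\beta_{t+1}^h]$. Since $B_T=\emptyset$, the sum over $t$ telescopes to $\E\Gamma^N[h]=A_1^N[\beta_1^h]=Z\phi[h]$. In particular $\err\le2$.

Let $\delta:=\{(\kappa/\theta+\theta D\Lambda)/N\}^{1/3}$. We may assume $T\delta<1/3$, as \eqref{eq:main} is trivial otherwise. Put $\varrho:=\kappa/(N\theta\delta)\le\delta^2$ and $v_t:=(1+\varrho)^{t-1}$. Then $v_t\le\mathrm e^{T\delta^2}\le2$. Fix $h$ with $|h|\le1$.

\paragraph{Step 1: truncation.}
Let $J_t:=\{(x,x'):\alpha_t(x)\ell_t(x,x')\le\kappa\gamma_t(x)\alpha_{t+1}(x')\}$ and $\ell_t^\circ:=\ell_t\ind_{J_t}$. We define indicator functions $c_t$ on $\X^t$, starting from $c_1:=1$. Given $c_t$, let $a_t$ be the density of the last marginal of $c_tA_t^N$, and set
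\[
C_t:=B_t\cap\{a_t\ge\delta\alpha_t^N\}\;,\qquad c_{t+1}(x_{1:t+1}):=c_t(x_{1:t})\ind_{C_t}(x_t)\ind_{J_t}(x_t,x_{t+1})\;.
\]
The function $c_{t+1}$ is $\F_{t-1}$-measurable. We have $a_1=\chi$,
\begin{equation}\label{eq:a}
a_{t+1}(x')=\frac{m_t}N\sum_{i=1}^Nc_t(\bxi_t^i)\ind_{C_t}(\xi_t^i)\ell_t^\circ(\xi_t^i,x')\;,\qquad\text{and}\qquad m_t\le\frac{a_t}{\theta\delta\gamma_t}\quad\text{on }C_t\;.
\end{equation}
Let $e_t(x_{t:T})$ be the indicator that $f_u(x_u)\le\theta D/\delta$ for all $u\ge t$. Define
\begin{align*}
\Gamma^\circ[h]&:=\sum_{t\le T}\Psi_t^N[S_t(c_te_th)]\;,\\
P[h]&:=\sum_{t<T}A_t^N\big[\ind_{B_t}L_t\big((c_t-c_{t+1})\beta_{t+1}^h\big)\big]+\sum_{t\le T}A_t^N\big[\ind_{B_t^c}c_t\beta_t^{(1-e_t)h}\big]\;,\\
E_t&:=A_{t+1}^N[c_{t+1}\beta_{t+1}^h]-\E\big[A_{t+1}^N[c_{t+1}\beta_{t+1}^h]\,\big|\,\F_{t-1}\big]\;.
\end{align*}
By \eqref{eq:cond}, for $t<T$,
\[
A_t^N[c_t\beta_t^h]=A_t^N[\ind_{B_t^c}c_t\beta_t^h]+A_t^N\big[\ind_{B_t}L_t\big((c_t-c_{t+1})\beta_{t+1}^h\big)\big]+A_{t+1}^N[c_{t+1}\beta_{t+1}^h]-E_t\;.
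\]
Summing over $t$ and using \eqref{eq:join},
\[
\E\big[\Gamma^\circ[h]\,\big|\,\G_{T+1}\big]=Z\phi[h]-P[h]+\sum_{t<T}E_t\;.
\]
Both $P$ and $\Gamma^N-\Gamma^\circ$ are positive measures. Taking $h=1$ above shows that they have the same expected mass. Therefore
\begin{equation}\label{eq:split}
\E\big|\Gamma^N[h]-Z\phi[h]\big|\le2\,\E P[1]+\sum_{t<T}\E|E_t|+\E\Big|\Gamma^\circ[h]-\E\big[\Gamma^\circ[h]\,\big|\,\G_{T+1}\big]\Big|\;.
\end{equation}

\paragraph{Step 2: the discarded mass.}
For $x_t\in B_t$,
\[
c_t-c_{t+1}\le c_t\ind\{a_t<\delta\alpha_t^N\}+c_t\ind_{J_t^c}\;.
\]
The first term contributes at most $\delta\,\E\int\alpha_t^N\beta_t\le\delta Z$ to $\E P[1]$ for each $t$. The second is at most the indicator that $t$ is the first index with $(x_t,x_{t+1})\notin J_t$. These deterministic events are disjoint, so together they contribute at most $Z\phi(\sK>\kappa)$.

For the second sum in $P$, the definition of $\sD$ gives
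\[
1-e_t\le\ind\{\sD>D\}+\ind\{f_t(x_t)>\theta/\delta\}\;.
\]
By \eqref{eq:join} and unbiasedness, the first term contributes at most $Z\phi(\sD>D)$ in total. On $B_t^c\cap\{f_t>\theta/\delta\}$ we have $\alpha_t^N\le\theta m_t\gamma_t\le\delta m_t\alpha_t/Z_t$. The second term thus contributes at most $\delta Z\,\E m_t/Z_t\le\delta Z$ for each $t$. Altogether,
\begin{equation}\label{eq:P}
\E P[1]\le Z\{\phi(\sK>\kappa)+\phi(\sD>D)+2T\delta\}\;.
\end{equation}

\paragraph{Step 3: the forward error.}
Let $\tilde a_1:=\chi$ and $\tilde a_{t+1}:=a_{t+1}+\check L_t(\tilde a_t-a_t\ind_{B_t})$. Thus $\tilde a_t\ge a_t$, and the difference is the exact propagation of the mass handed over before time $t$. We claim that
\begin{equation}\label{eq:L2}
\E[\tilde a_t(x)^2]\le v_t\,\alpha_t(x)^2\qquad\text{for all }x\in\X\text{ and }t\le T\;.
\end{equation}
This is clear for $t=1$. Assume it for some $t<T$. Let $\varphi\ge0$ and $z\ge0$ be deterministic, with $\alpha_t\varphi\le\kappa z\gamma_t$ and $\int\alpha_t\varphi\le z$. Let $\Phi$ be an $\F_{t-1}$-measurable function on $\X^t$ with $|\Phi|\le c_t\ind_{C_t}(x_t)\varphi(x_t)$. The $\bxi_t^i$ are conditionally independent with law $A_t^N/m_t$, so \eqref{eq:a} yields
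\begin{equation}\label{eq:var}
\E\Var\Big(\frac{m_t}N\sum_i\Phi(\bxi_t^i)\,\Big|\,\F_{t-1}\Big)\le\E\Big[\frac{m_t}N\int_{C_t}a_t\varphi^2\Big]\le\frac1{N\theta\delta}\int\frac{\E[a_t^2]\varphi^2}{\gamma_t}\le v_t\varrho z^2\;.
\end{equation}
Take $\varphi=\ell_t^\circ(\cdot,x')$ and $z=\alpha_{t+1}(x')$. The expected conditional variance of $\tilde a_{t+1}(x')$ given $\F_{t-1}$ is then at most $v_t\varrho\,\alpha_{t+1}(x')^2$. Its conditional mean lies between $0$ and $\check L_t\tilde a_t(x')$. By Minkowski's integral inequality, $\E[(\check L_t\tilde a_t(x'))^2]\le v_t\alpha_{t+1}(x')^2$. Adding the two bounds proves \eqref{eq:L2} at time $t+1$.

Now apply \eqref{eq:var} with $\Phi=L_t(c_{t+1}\beta_{t+1}^h)$, $\varphi=\int\ell_t^\circ(\cdot,x')\beta_{t+1}(x')\rmd x'$ and $z=Z$. This gives
\begin{equation}\label{eq:fwd}
\E|E_t|\le Z\sqrt{2\varrho}\;.
\end{equation}

\paragraph{Step 4: the backward error.}
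Let $\rho_1:=S_1(c_1e_1h)$ and $\rho_{t+1}:=S_{t+1}(c_{t+1}e_{t+1}h)+\check L_t\rho_t$. These functions depend only on the forward pass. Since $|S_t(c_te_th)|\le e_ta_t\ind_{B_t^c}$ and $e_t\le e_{t+1}$, induction shows that
\begin{equation}\label{eq:rho}
|\rho_t|\le e_t\,(\tilde a_t-a_t\ind_{B_t})\le\tilde a_t\ind\{f_t\le\theta D/\delta\}\;.
\end{equation}
Put $\check E_t:=\Psi_t^N[\rho_t]-\E[\Psi_t^N[\rho_t]\,|\,\G_{t+1}]$. By \eqref{eq:cond}, $\sum_t\check E_t=\Gamma^\circ[h]-\int\rho_Tg_T$. The last integral is $\G_{T+1}$-measurable, so it equals $\E[\Gamma^\circ[h]\,|\,\G_{T+1}]$. The last term of \eqref{eq:split} is thus at most $\sum_t\E|\check E_t|$.

By A\ref{A:w}, $\check\omega_t^j\le\check m_t/(N\gamma_t(\check\xi_t^j))$. Conditional independence of the backward draws then gives
\[
\E[\check E_t^2\,|\,\G_{t+1}]\le\frac{\check m_t}N\,\E\big[\Psi_t^N[\rho_t^2/\gamma_t]\,\big|\,\G_{t+1}\big]\;.
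\]
Take square roots and apply the Cauchy--Schwarz inequality. Using \eqref{eq:rho}, the independence of the two filters, \eqref{eq:L2} and $\alpha_t/\gamma_t=Z_tf_t$, we obtain
\[
(\E|\check E_t|)^2\le\frac{\check Z_t}N\int_{\{f_t\le\theta D/\delta\}}\frac{2\alpha_t^2\beta_t}{\gamma_t}\le\frac{2\theta D}{N\delta}\,\check Z_tZ_tZ\;.
\]
Hence $\sum_t\E|\check E_t|\le TZ\{2\theta D\Lambda/(N\delta)\}^{1/2}$. Since $\varrho+\theta D\Lambda/(N\delta)=\delta^2$, this and \eqref{eq:fwd} bound the last two terms of \eqref{eq:split} by $2TZ\delta$ in total. Together with \eqref{eq:P}, this proves \eqref{eq:main}.

\paragraph{Step 5: averaging over the data.}
Under A\ref{A:G}, $Y_{1:T}$ has density $Z$. Moreover $Z_t$ is a probability density in $y_{1:t-1}$, and $\beta_{t+1}(x)$ is one in $y_{t+1:T}$. Thus, for $t<T$,
\[
\E\big[Z_t\check Z_t/Z\big]\le\iint Z_t(y_{1:t-1})\,\vartheta_t(x,y_t)\,\beta_{t+1}(x,y_{t+1:T})\,\rmd x\,\rmd y_{1:T}\le G\;,
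\]
and likewise for $t=T$. So $\E\Lambda\le G$. Under \eqref{eq:N}, $(\kappa/\theta+\theta DG)/N\le(\varepsilon/6T)^3$. Averaging \eqref{eq:main} with Jensen's inequality gives $\E[\err]\le3\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{th:lower}}
\label{pf:lower}
The argument follows the usual lower bound for inverting a random permutation. Let $\X=\{0,1\}^d$ and $a:=\lfloor(d+j)/2\rfloor\le d-1$. Let $X_1$ be uniform on a fixed set of size $2^a$. Let $X_{t+1}=\tau_t(X_t)$, where the permutations $\tau_1,\dots,\tau_{T-1}$ index the family. The observation $Y_1$ is constant, $Y_t$ is the first bit of $X_t$ for $1<t<T$, and $Y_T$ consists of the first $d-a$ bits of $X_T$.

Let $n_t$ be the number of starting points consistent with $Y_{1:t-1}$. Then $\eta_t(X_t)=1/n_t$ and $\sD=2^a/n_T$. The observed value of $Y_{1:T-1}$ has probability $n_T/2^a$, and there are at most $2^j$ possible values. Hence $\E[\sD]\le D$ for every model of the family.

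Now draw the $\tau_t$ independently and uniformly. Given $X_{1:T}$, any other starting point is consistent with $Y_{1:T}$ with probability at most $2^{-j}2^{a-d}$. The expected number of such points is at most $2^{2a-j-d}\le1$. The posterior of $X_1$ is uniform on the consistent points, so by Jensen's inequality an exact sample equals $X_1$ with probability at least $1/2$. An algorithm solving the family therefore outputs $X_1$ with probability at least $1/4$.

The same joint law can be generated as follows. Draw $X_1$ as above, and draw $X_2,\dots,X_T$ and permutations $\tau_t'$ uniformly, all independently. Let $\tau_t$ be $\tau_t'$ followed by the transposition of $\tau_t'(X_t)$ and $X_{t+1}$. Each query reveals one pair $(x,x')$ of the graph of a permutation. If $\tau_t'(x)=x'$ with $x\ne X_t$ and $x'\ne X_{t+1}$, then $\tau_t(x)=x'$ as well. So, with the same input $Y_{1:T}$ and the same random seed, the runs against $\tau$ and $\tau'$ coincide unless the latter reveals a pair with $x=X_t$ or $x'=X_{t+1}$.

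Given $Y_{1:T}$, the run against $\tau'$ is independent of $X_{1:T}$, and each $X_t$ is uniform on a set of size at least $2^a$. With $m$ queries, the algorithm thus outputs $X_1$ with probability at most $(2m+1)2^{-a}$. Hence $m\ge2^a/8-1/2$. Since $2^a\ge\sqrt{nD/2}$, this proves (i).

For (ii), let $X_1$ be uniform on $\X$ and unobserved, and let $Y_2=X_2=\tau_1(X_1)$. Then $\sD=1$, and the algorithm must output $X_1$ with probability at least $3/4$. Use the same coupling. The run against $\tau_1'$ is independent of $X_1$, and $m$ successor queries find the preimage of $Y_2$ under $\tau_1'$ with probability at most $m/n$. Hence $(2m+1)/n\ge3/4$.\qed

\subsection{Proof of Proposition~\ref{prop:second}}
\label{pf:second}
The equality in law follows from stationarity, since neither variable involves $Y_T$. Let $s=v-u$. By the Markov property, the density of $X_v$ given $(X_{0:s},Y_{1:v-1})$ is $p(\cdot\mid X_s,Y_{s+1:v-1})$. The probability density $\eta_v$ is a function of the same conditioning variables. Therefore
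\[
\E\big[\exp(\iota_{0,v}-\iota_{s,v})\big]=\E\left[\frac{\eta_v(X_v)}{p(X_v\mid X_s,Y_{s+1:v-1})}\right]\le1\;.
\]
Outside an event of probability at most $\delta$, we thus have $\iota_{0,v}-\iota_{0,u}\le\iota_{s,v}-\iota_{0,u}+\log(1/\delta)$. A union bound over $u<v$ gives the inequality. Under the concentration hypothesis, each of its terms is at most $3\delta$.\qed

\subsection{Proof of Theorem~\ref{th:spin}}
\label{pf:spin}
We first show that $\iota_{0,u}$ is close to a Lipschitz function of $X_0$, by a blowing-up argument in the spirit of \cite{MS}. We then show that such a function barely moves along the chain.

Fix $u\le T$. Let $W$ be either of the words $(Y_{1:u-1},X_u)$ and $Y_{1:u-1}$, and let $p_x$ be its law given $X_0=x$. Let $\Phi$ be $1$-Lipschitz, and consider the Doob martingale of $\Phi(W)$ along $X_1,Y_1,\dots,Y_{u-1},X_u$. By H\ref{H:spin}(i), two possible values of $X_t$ are at distance at most $2k$. By H\ref{H:spin}(ii), the corresponding increment has conditional range at most $2kb$. An increment revealing $Y_t$ has conditional range at most $1$. With $s:=2kb\sqrt{T\log(1/\delta)}$, Lemma~\ref{lem:azuma} and H\ref{H:spin}(ii) give
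\begin{equation}\label{eq:conc}
p_x\big(\pm(\Phi-p_x[\Phi])\ge s\big)\le\delta\;,\qquad|p_x[\Phi]-p_{x'}[\Phi]|\le b\dist(x,x')\;.
\end{equation}

Put $j_x:=-\log p_x$. Let $h(x)$ be the smallest $c$ such that $p_x(j_x\le c)>\delta$, so that $p_x(j_x<h(x))\le\delta$. The set $\Sigma:=\{j_x\le h(x)\}$ has at most $\mathrm e^{h(x)}$ elements. Take $\Phi=\dist(\cdot,\Sigma)$. Since $p_x(\Phi=0)>\delta$, \eqref{eq:conc} forces $p_x[\Phi]<s$. It follows that $p_{x'}(\Phi>r)\le\delta$ for $r:=2s+b\dist(x,x')$. A Hamming ball of radius $r$ has at most $\mathrm e^{\zeta r}$ points, so $\{\Phi\le r\}$ has at most $\mathrm e^{h(x)+\zeta r}$. Those of its points whose $p_{x'}$-probability is less than $\delta\mathrm e^{-h(x)-\zeta r}$ have total mass at most $\delta$. With $w_0:=2\zeta s+\log(1/\delta)$, we get
\[
p_{x'}\big(j_{x'}>h(x)+\zeta b\dist(x,x')+w_0\big)\le2\delta\qquad\text{for all }x,x'\;.
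\]
The function $\bar h(x'):=\min_x\{h(x)+\zeta b\dist(x,x')\}$ is $\zeta b$-Lipschitz, and $\bar h\le h$. Consequently,
\[
p_x\big(\bar h(x)\le j_x\le\bar h(x)+w_0\big)\ge1-3\delta\qquad\text{for every }x\;.
\]

Up to an additive constant, $\iota_{0,u}$ is the difference of the variables $j_{X_0}(W)$ for the two choices of $W$. Hence there is a $2\zeta b$-Lipschitz function $\varphi_u$ such that $|\iota_{0,u}-\varphi_u(X_0)|\le w_0$ with probability at least $1-6\delta$. By stationarity, the same holds for $|\iota_{v-u,v}-\varphi_u(X_{v-u})|$. With $s'$ as in Lemma~\ref{lem:drift},
\[
\PP\big(\iota_{v-u,v}-\iota_{0,u}>2w_0+2\zeta bs'\big)\le16\delta\;.
\]
By Proposition~\ref{prop:second}, $\log\sD\le2w_0+2\zeta bs'+\log(1/\delta)$ with probability at least $1-9T^2\delta$. This implies \eqref{eq:spin}.

For the last assertion, take $\varepsilon=1/(3d)$ and $\delta=\varepsilon/(9T^2)$. The right-hand side of \eqref{eq:spin} is then $o(d)$. The model is $(d|\mathsf S|)^k$-sparse, and Corollary~\ref{cor:finite} applies.\qed

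\subsection{Proof of Theorem~\ref{th:torus}}
\label{pf:torus}
Since $F$ preserves volume, H\ref{H:s} holds with $\nu$ uniform. Assumptions A\ref{A:b}--A\ref{A:G} hold with $G=2^d$, because $\int\sup_xg(x,y)\rmd y\le(1+(2\pi)^{-1/2})^d$. We bound $\sD$ and $\sK$ in turn.

Let $\mathcal L$ be the log-density of $(X_{1:u},Y_{1:u-1})$ given $X_0$, viewed as a function of all these variables including $X_0$. The score of the wrapped Gaussian noise is a conditional expectation of $-U_t/\sigma$, so its second moment is at most $d/\sigma^2$. Hence $\E|\nabla\mathcal L|^2=\mathcal O(d)$, where constants may depend on $T$, $R$ and $\sigma$. Let $W$ be $(Y_{1:u-1},X_u)$ or $Y_{1:u-1}$. By differentiation under the integral, the gradient of $\log p(W\mid X_0)$ in $(X_0,W)$ is the conditional expectation, given $(X_0,W)$, of the corresponding components of $\nabla\mathcal L$. Its second moment is therefore $\mathcal O(d)$ too. The vector $(X_0,W)$ is an $\mathcal O(1)$-Lipschitz function of $(X_0,U_{1:u},V_{1:u-1})$. Lemma~\ref{lem:poinc} then gives $\Var(\log p(W\mid X_0))=\mathcal O(d)$, and so $\Var(\iota_{0,u})=\mathcal O(d)$. By Chebyshev's inequality and Proposition~\ref{prop:second} with $w=d/2$ and $\delta=\mathrm e^{-d/2}$, $\PP(\sD>\mathrm e^d)\to0$.

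Now fix $t<T$. Given the other states and the observations, $X_t$ has density
\[
p_t^\star(x):=q(X_{t-1},x)g_t(x)q(x,X_{t+1})/I_t\;,
\]
where $I_t$ is the normalizing constant. The probability density $b_t:=\alpha_t\,\ell_t(\cdot,X_{t+1})/\alpha_{t+1}(X_{t+1})$ is a function of the conditioning variables. Hence $\E[b_t(X_t)/p_t^\star(X_t)]\le1$, and $b_t(X_t)\le2^dp_t^\star(X_t)$ with probability at least $1-2^{-d}$.

With probability tending to one, $|U_t|$, $|U_{t+1}|$ and $|V_t|$ are all at most $2\sqrt d$. On this event, let $x=F(X_{t-1})+\sigma z$ with $|z|\le2\sqrt d$. Then $\dist(x,X_t)\le4\sigma\sqrt d$, so that
\[
\dist(X_{t+1},F(x))\le(2+4R)\sigma\sqrt d\;,\qquad|Y_t-H(x)|\le(2+4R)\sqrt d\;.
\]
Such $z$ have standard Gaussian measure at least $3/4$, whence $I_t\ge\frac34(2\pi\sigma)^{-d}\mathrm e^{-(2+4R)^2d}$. Also $g\le1$ and $q\le(2/\sigma)^d$. Since $\sK=\max_{t<T}b_t(X_t)$, we conclude that $\PP(\sK>\kappa)\to0$ for $\kappa:=(C_1/\sigma)^d$, where $C_1$ depends only on $R$.

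Take $D=\mathrm e^d$, $\theta=\sqrt{\kappa/(DG)}$ and $C=4\mathrm eC_1$. Then $(\kappa/\theta+\theta DG)/N\le2^{1-d/2}$. Averaging \eqref{eq:main} and using $\E\Lambda\le G$ completes the proof.\qed

\appendix
\section{Concentration inequalities}

The first two lemmas are classical; see \cite{McD} and \cite[Chapter~3]{BLM} respectively.

\begin{lem}[Hoeffding--Azuma]\label{lem:azuma}
Let $M$ be a sum of at most $m$ martingale differences. Suppose that, given the past, each of them lies in an interval of length $c$. Then $\PP(M\ge s)\le\exp\{-2s^2/(mc^2)\}$ for all $s>0$.
\end{lem}

\begin{lem}[Poincar\'e inequality]\label{lem:poinc}
Let $\Xi$ have independent coordinates, each standard Gaussian or uniform on $[0,1]$. Then $\Var(\Phi(\Xi))\le\E|\nabla\Phi(\Xi)|^2$ for every $C^1$ function $\Phi$.
\end{lem}

The reversible case of the last lemma is the forward-backward martingale argument of Lyons and Zheng, in the discrete form used in \cite{NPSS}.

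\begin{lem}\label{lem:drift}
Assume H\ref{H:s} and H\ref{H:spin}, and let $s':=k\sqrt{2(T+d)\log(1/\delta)}+k$. For every $1$-Lipschitz function $\varphi$ and every $t\le T$, $\PP(|\varphi(X_t)-\varphi(X_0)|>s')\le4\delta$.
\end{lem}
\begin{proof}
Suppose that $\nu$ is a product measure. Revealing the coordinates one at a time, Lemma~\ref{lem:azuma} shows that each of $\varphi(X_0)$ and $\varphi(X_t)$ is within $\sqrt{d\log(1/\delta)/2}$ of $\nu[\varphi]$ with probability at least $1-2\delta$.

Suppose that $q$ is reversible. Write $Q\varphi(x):=\sum_{x'}q(x,x')\varphi(x')$ and $\psi:=Q\varphi-\varphi$, so that $|\psi|\le k$. Let
\[
M:=\sum_{i=1}^t\{\varphi(X_i)-Q\varphi(X_{i-1})\}\;,\qquad M':=\sum_{i=1}^t\{\varphi(X_{i-1})-Q\varphi(X_i)\}\;.
\]
Then $M-M'=2\{\varphi(X_t)-\varphi(X_0)\}+\psi(X_t)-\psi(X_0)$. By reversibility, $M'$ has the same law as $M$. Lemma~\ref{lem:azuma} with $c=2k$ gives $\PP(|M|\ge k\sqrt{2T\log(1/\delta)})\le2\delta$, and the claim follows.
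\end{proof}

\end{document}
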